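Claude

*Autonomous unpublished manuscript*

Statistics/Probability Theory

# Superoptimal rates without local time: occupation time estimators of functionals of the density

**Abstract**

We observe on $[0,T]$ a stationary process whose density $f$ is bounded on a cube. The process is $\beta$-mixing at rate $u^{-2}$, and the Castellana–Leadbetter condition is required at large lags only. Suppose that the joint densities are $O(1/u)$ at small lags $u$, the order found for planar diffusions, which have no local time. Then the entropy and every Lipschitz integral functional of $f$ on the cube are estimated at the rate $T^{-1/2}$, up to a discretization bias that can be made arbitrarily small at no cost. The bound is thus independent of the smoothness of $f$. In the same sense, the decreasing rearrangement of $f$ has minimax rate $(\ln T/T)^{1/2}$, while $f$ itself has no rate. We deduce a choice of $k_T$ for the $k_T$-occupation time estimator that satisfies an $L^1$ oracle inequality with leading constant one. Lower bounds show that the order $1/u$ is sharp. For joint densities of order $u^{-\gamma}$, $\gamma>1$, we find the minimax exponent for the entropy of Hölder densities bounded away from zero.

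**Résumé**

**Vitesses suroptimales sans temps local : estimation de fonctionnelles de la densité par les temps d'occupation.** Pour un processus stationnaire de densité bornée, suffisamment mélangeant, dont les densités jointes sont en $O(1/u)$ aux petits décalages $u$, les fonctionnelles intégrales lipschitziennes de la densité sur un cube s'estiment à la vitesse $T^{-1/2}$, à un biais arbitrairement petit près. L'ordre $1/u$ ne peut pas être amélioré.

## Version française abrégée

La condition de Castellana–Leadbetter impose l'existence d'un temps local. Nous cherchons ce qui subsiste de la vitesse suroptimale lorsqu'elle tombe en défaut aux petits décalages. Nos estimateurs sont des polynômes en les temps d'occupation d'un même petit cube pendant des périodes disjointes. Sous les hypothèses $\mathrm H_1$–$\mathrm H_3$, dans le cas critique, leur erreur stochastique reste d'ordre $T^{-1/2}$ quelle que soit la taille des cubes. Les minorations reposent sur un processus qui renouvelle ses chiffres binaires à des rythmes différents.

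## 1. Introduction

Castellana and Leadbetter [7] discovered in 1986 that the marginal density $f$ of a continuous time process can be estimated at the superoptimal rate $T^{-1/2}$. Their condition is $\int_0^\infty\|g_u\|_\infty du<\infty$, where $g_u=f_{(X_0,X_u)}-f\otimes f$. It forces the existence of a local time (see Bosq and Davydov [5]). The variance of a histogram then stays $O(1/T)$ however small the cells are, so the rate owes nothing to the smoothness of $f$.

Labrador [18] brought the nearest neighbor method to this setting through the $k_T$-occupation time ($k_T$-OT) estimator. For mixing processes with a local time and a $C^1$ density, he obtained the almost sure rate $\ln T/\sqrt T$ under the above condition and $(\ln T/T)^{1/3}$ under a weaker one, each with its own $k_T$. For diffusions in dimension $d\ge2$, however, $\|g_u\|_\infty$ is of order $u^{-d/2}$ and there is no local time. Slower rates for smooth densities in such situations are given by Blanke and Bosq [4], Dalalyan and Reiß [8], and Amorino and Gloter [1].

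In discrete time, nearest neighbor distances yield the entropy even when $k$ is too small to yield the density (Kozachenko and Leonenko [17]). This suggests asking which functionals of $f$ keep the superoptimal rate once local time is lost. For i.i.d. data, smooth nonlinear functionals need smoothness $d/4$ to reach the parametric rate (Bickel and Ritov [2], Birgé and Massart [3]). In white noise, the $L^1$ norm is hardly easier to estimate than the function itself (Lepski, Nemirovski and Spokoiny [19]). In continuous time, the closest work we know is that of Giordano and Ray [14], on functionals of reversible diffusions with a smooth potential.

We show, under the assumptions of Section 1.1, that the frontier for Lipschitz functionals lies at $\|g_u\|_\infty=O(1/u)$. No Markov property is used. At this frontier the distribution of the values of $f$ can be learned with a smoothness-free error bound, although $f$ cannot. When $\|g_u\|_\infty=O(u^{-\gamma})$, $\gamma>1$, we determine how much smoothness the entropy needs. Unlike in the i.i.d. case, the answer may be dictated by a term of degree higher than two.

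Several ideas are borrowed. Unbiased estimation of an approximating polynomial comes from [19], and was applied to sorted distributions by Han, Jiao and Weissman [15]. Our products of occupation times are discretized intersection local times [13], and their variance is computed as for multiplicative chaos [16]. The proof of Theorem 2.2 is inspired by non-reconstruction on trees [11] and for the free field [12]. That of Theorem 2.5 uses moment matching and a truncation in the spirit of Tchetgen et al. [20].

### 1.1. Notations and assumptions

Let $\{X_t,\ t\in\mathbb R\}$ be a measurable, strictly stationary, $\mathbb R^d$-valued process. We suppose that $X_0$ has a density $f$ and that $(X_0,X_u)$ has a density for each $u>0$. We take $g_u(x,x')$ jointly measurable. Norms and space integrals are over $E=[0,1]^d$ or $E^2$. The coefficient $\beta(u)$ is the total variation distance between the joint law of $((X_t)_{t\le0},(X_t)_{t\ge u})$ and the product of its marginals (see [10]).

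Fix $M\ge2$ and $B>0$. The class $\mathcal C(\psi)$ consists of the processes satisfying

- $\mathrm H_1$: $f\le M$ on $E$;
- $\mathrm H_2$: $\|g_u\|_\infty\le\psi(u)$ for $0<u\le1$, and $\int_1^\infty\|g_u\|_\infty du\le B$;
- $\mathrm H_3$: $\beta(u)\le Bu^{-2}$.

We distinguish three cases.

- *Critical case:* $\psi(u)=A/u$, with $A\ge1$.
- *Near-critical case:* $\psi(u)=\ell(\ln(e/u))/u$, where $\ell:[1,\infty)\to[1,\infty)$ is continuous and nondecreasing, and $\ell(2v)/\ell(v)$ is bounded. This includes the critical case. We define $m_T$ by $m_T^2\,\ell(m_T)=T$.
- *Polynomial case:* $\psi(u)=Au^{-\gamma}$, with $A\ge1$ and $\gamma>1$.

Let $\mathcal L$ be the set of measurable functions $\Phi:E\times[0,M]\to\mathbb R$ that are 1-Lipschitz in the second variable, with $\Phi(x,0)=0$. We put
$$I_\Phi(f)=\int\Phi(x,f(x))\,dx.$$
The entropy on $E$ corresponds to $\Phi(x,y)=-y\ln y$. We write $f^*$ for the decreasing rearrangement of $f|_E$, a function on $[0,1]$. Let $\mathcal D_R$ be the partition of $E$ into $K_R=2^{Rd}$ dyadic cubes, and let $f_R$ be obtained by averaging $f$ on these cubes.

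For a target $\theta(f)$, real or $L^1$-valued, the *smoothness-free risk* is
$$\mathcal R_T(\theta)=\sup_{\mathcal F}\ \inf_{\hat\theta}\ \sup_{X\in\mathcal C(\psi),\ f|_E\in\mathcal F}\mathbb E\|\hat\theta-\theta(f)\|,$$
where $\mathcal F$ runs over all compact subsets of $L^1(E)$. A bound on $\mathcal R_T$ therefore holds, with the same constant, under every modulus of continuity, however weak.

The constants $c,C$ depend only on $d,M,B,\psi$, and also on $s,\Phi$ in Theorem 2.5. Throughout, $T$ exceeds such a constant.

### 1.2. Definition of the estimators

#### 1.2.1. The $k_T$-OT estimator

Let $\nu_I(Q)=\int_I\mathbf 1_Q(X_t)\,dt$ be the occupation measure of a time interval $I$. For $0<k<T$, let $\delta_{T,k}(x)$ be the least radius of a closed ball centered at $x$ with $\nu_{[0,T]}$-measure at least $k$. This radius exists without local time. With $v_d$ the volume of the unit ball, the estimator of [18], truncated at $M$, is
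$$f_{T,k}(x)=\min\Big\{M,\ \frac{k}{Tv_d\,\delta_{T,k}(x)^d}\Big\}.$$

#### 1.2.2. The estimators of functionals

Put $n=\lceil\sqrt T\rceil$ and $\tau=T/(2n)$. For $x\in Q\in\mathcal D_R$ and $1\le i\le n$, set
$$Z_i(x)=K_R\,\tau^{-1}\nu_{[(2i-2)\tau,(2i-1)\tau]}(Q).$$
To a polynomial $P(y)=\sum_{j\le q}a_jy^j$, $q\le n$, we associate
$$U[P](x)=\sum_{j=0}^qa_j\binom nj^{-1}\sum_{S\subset\{1,\dots,n\},\,|S|=j}\ \prod_{i\in S}Z_i(x).$$

Fix a real even Schwartz function $\kappa$ whose Fourier transform equals 1 near 0 and vanishes outside $[-1,1]$. For a bounded function $\Phi$ on $\mathbb R$ and $m\ge1$, let $\varphi=\Phi*m\kappa(m\,\cdot)$. We call the Taylor polynomial of $\varphi$ at 0, of degree $q=\lceil7Mm\rceil$, the *$m$-approximant* of $\Phi$.

For $\Phi\in\mathcal L$, extend $\Phi(x,\cdot)$ continuously by constants outside $[0,M]$. For the entropy, use $-y\ln|y|$ times a smooth cutoff equal to 1 on $[-M,M]$. Let $P_x$ be the $m$-approximant, with $m=c_0m_T$ and $c_0$ a small constant. We define
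$$\hat I_\Phi=\int U[P_x](x)\,dx,$$
clipped to $[-\|\Phi\|_\infty,\|\Phi\|_\infty]$.

For the rearrangement, take $m=(T/\ln T)^{1/2}$ and let $P_t$ be the $m$-approximant of $\mathbf 1_{(t,\infty)}$. We define
$$\hat V(t)=\int U[P_t](x)\,dx,\qquad \hat f^*(z)=\int_0^M\mathbf 1\{\hat V(t)>z\}\,dt,\quad 0\le z\le1.$$

## 2. Results

**Theorem 2.1.** *In the near-critical case, let $\Phi\in\mathcal L$ or $\Phi(x,y)=-y\ln y$. For every $X\in\mathcal C(\psi)$ and every $R\ge0$,*
$$\mathbb E|\hat I_\Phi-I_\Phi(f_R)|\le C/m_T.\tag{1}$$
*Hence $\mathcal R_T(I_\Phi)\le C/m_T$. In the critical case, $\mathcal R_T(I_\Phi)\le C/\sqrt T$.*

**Remark 1.** The bound (1) does not depend on $R$, so there is no bias-variance tradeoff. A modulus of continuity for $f$ serves only to tell how large $R$ must be, and any larger $R$ does as well.

**Theorem 2.2.** *In the near-critical case, $\sup_{\Phi\in\mathcal L}\mathcal R_T(I_\Phi)\ge c/m_T$. Thus the rate $T^{-1/2}$ holds uniformly over $\mathcal L$ if and only if $\psi(u)=O(1/u)$.*

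**Remark 2.** For $\psi(u)=u^{-1}\ln^a(e/u)$, $a\ge0$, the exact rate is $T^{-1/(2+a)}$. The least favorable $\Phi$ depends on $T$.

**Theorem 2.3.** *In the critical case, for the $L^1$ loss:*

1. *$\mathbb E\|\hat f^*-f^*\|_1\le C(\ln T/T)^{1/2}+\|f-f_R\|_1$ for all $X\in\mathcal C(\psi)$ and all $R$;*
2. *$\mathcal R_T(f^*)\ge c(\ln T/T)^{1/2}$;*
3. *$\mathcal R_T(f)\ge1/4$.*

Although the error of a density estimator has no smoothness-free bound tending to zero, it can be measured from the path.

**Corollary 2.4.** *In the critical case, let $\mathcal K\subset(0,T/2)$ have $N$ elements, $2\le N\le T$. Put $L_k=\|f_{T/2,k}-f\|_1$. For every $R$ there are statistics $\hat L_k$ such that, for all $X\in\mathcal C(\psi)$,*
$$\mathbb E\max_{k\in\mathcal K}|\hat L_k-L_k|\le\eta_T:=C\sqrt{\ln N/T}+\|f-f_R\|_1.$$
*A minimizer $\hat k$ of $\hat L_k$ satisfies $\mathbb EL_{\hat k}\le\mathbb E\min_kL_k+2\eta_T$.*

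**Remark 3.** For selection among arbitrary densities from i.i.d. data, the best leading constant is 3 (see [9,6]).

In the polynomial case, put $\sigma=1-1/\gamma$ and, with $j$ an integer,
$$r=\min_{j>1/\sigma}\frac{j^2s}{2js+(j\sigma-1)d},\qquad s^*=d\,\max_{j\ge2}\frac{j\sigma-1}{2j(j-1)}.$$

**Theorem 2.5.** *In the polynomial case, let $s>0$ and let $\Phi\in C^\infty[1/M,M]$ not depend on $x$. Let $\mathcal R_T^s$ be the minimax mean absolute error for $I_\Phi(f)$ over the processes of $\mathcal C(\psi)$ with $f\ge1/M$ on $E$ and Hölder norm $\|f\|_{C^s(E)}\le M$. Then*
$$\mathcal R_T^s\le C\big(T^{-1/2}+T^{-r}(\ln T)^C\big).$$
*If $\Phi^{(j)}(1)\ne0$ for all $j\ge2$, as for the entropy, then $\mathcal R_T^s\ge c(T^{-1/2}+T^{-r})$. For such $\Phi$, the rate $T^{-1/2}$ is attained when $s>s^*$ and is impossible when $s<s^*$.*

**Remark 4.** For the diffusive order $\gamma=d/2$, the thresholds are:

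| $d$ | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|
| $s^*$ | $1/20$ | $1/6$ | $1/3$ | $(d-4)/4$ |
| smallest maximizing $j$ | 5 | 3 | 3 | 2 |

As $\gamma\to\infty$, one recovers the i.i.d. threshold $d/4$. All our lower bounds concern the whole class $\mathcal C(\psi)$ and use jump processes. A specific diffusion model may allow faster rates.

## 3. Proofs

If $k$ stretches of the path are separated by gaps of length $u$, their joint law is within $(k-1)\beta(u)$ of the product law in total variation. Our losses are bounded, so we may treat such stretches as independent at a cost $Ck\beta(u)$. For $Z_1,\dots,Z_n$, this cost is at most $C/\sqrt T\le C/m_T$.

### 3.1. Three estimates

**Variance.** Set
$$\Gamma(x,x')=\int_0^\infty\big(|g_u(x,x')|+|g_u(x',x)|\big)\,du,$$
and let $\Gamma_R$ be its average on products of cubes of $\mathcal D_R$. Then $\mathbb EZ_i=f_R$, and $G(x,x')=\operatorname{Cov}(Z_1(x),Z_1(x'))$ satisfies $|G|\le\Gamma_R/\tau$.

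For every real $y$,
$$U[P]=\sum_{j=0}^q\frac{P^{(j)}(y)}{j!}\binom nj^{-1}\sum_{|S|=j}\prod_{i\in S}(Z_i-y).$$
Indeed, both sides are symmetric and affine in each $Z_i$, and they agree when all the $Z_i$ are equal.

Take $y=f_R(x)$ and independent $Z_i$. Products indexed by different sets $S$ are then orthogonal, even at different points $x$. Writing $b_j(x)=P_x^{(j)}(f_R(x))$, we obtain, for $q\le n/2$,
$$\begin{aligned}\mathbb E\Big(\int U[P_x](x)\,dx-\int b_0\Big)^2&=\sum_{j=1}^q\frac1{j!^2\binom nj}\iint b_j(x)b_j(x')\,G^j\\&\le\sum_{j=1}^q\frac1{j!}\iint|b_j(x)b_j(x')|\Big(\frac{4\Gamma_R}T\Big)^j.\end{aligned}\tag{2}$$

**Moments of $\Gamma$.** Since $\|g_u\|_1\le2$, we have $\|g_u\|_j\le2\psi(u)^{1-1/j}$ for $u\le1$. In the near-critical case, the inequalities of Jensen and Minkowski give
$$\|\Gamma_R\|_j\le\|\Gamma\|_j\le2B+4\int_0^\infty\ell(1+v)e^{-v/j}dv\le C_1\,j\,\ell(j).\tag{3}$$
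The last step uses $\ell(1+jw)\le C(1+w)^C\ell(j)$.

**Taylor remainder.** Two integrations by parts in the Fourier integral give
$$|\kappa^{(i)}(v)|\le C2^i/(1+v^2),\qquad i\ge0.\tag{4}$$
Suppose that $\|\varphi^{(q+1)}\|_\infty\le L(2m)^{q+1}$, and let $P$ be the $m$-approximant. We use Taylor's formula and $z^k/k!\le e^{ez-k}$. For $0\le j\le q$, they give, on $[0,M]$,
$$|P^{(j)}-\varphi^{(j)}|\le L(2m)^j\frac{(2Mm)^{q+1-j}}{(q+1-j)!}\le L(6m)^je^{-m}.\tag{5}$$

### 3.2. Upper bounds

**Proof of Theorem 2.1.** Let $\Phi\in\mathcal L$. Uniformly in $x$, we have $\|\varphi-\Phi\|_\infty\le C/m$. By (4), we also have $\|\varphi^{(j)}\|_\infty\le(C/m)(2m)^j$ for $j\ge1$. Hence, by (5),
$$\Big|\int b_0-I_\Phi(f_R)\Big|\le \frac Cm,\qquad |b_j|\le\frac Cm(6m)^j\quad(1\le j\le q).$$
For small $c_0$, we have $q\le m_T/2\le n/2$. By (3) and $j!\ge(j/e)^j$, the right side of (2) is at most
$$\frac C{m^2}\sum_{j=1}^q\Big(\frac{144\,e\,C_1m^2\ell(m_T)}T\Big)^j=\frac C{m^2}\sum_{j=1}^q(144\,e\,C_1c_0^2)^j.$$
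Choosing $144\,e\,C_1c_0^2\le1/2$ proves (1).

For the entropy, $\Phi''$ is a smoothly truncated principal value of $-1/y$, plus a smooth compactly supported function. The Fourier transform of $\Phi$ is therefore $O(\xi^{-2})$. This gives $\|\varphi-\Phi\|_\infty\le C/m$ and $\|\varphi^{(j)}\|_\infty\le Cm^{j-1}$ for $j\ge2$. Only the term $j=1$ in the equality of (2) needs a new argument.

That term equals $n^{-1}\operatorname{Var}(\tau^{-1}\int_0^\tau h(X_t)dt)$, with $h=b_1\mathbf 1_E$. We have $|\Phi'(y)|\le C|y|^{-1/6}$, and the maximal function of $|y|^{-1/6}$ is a multiple of $|y|^{-1/6}$. By (4) and (5), $|P'(y)|\le Cy^{-1/6}$ on $(0,M]$. Thus $\mathbb E|h(X_0)|^6=\int|b_1|^6f_R\le C$. Davydov's inequality [10] gives
$$|\operatorname{Cov}(h(X_0),h(X_u))|\le C\beta(u)^{2/3}\big(\mathbb E|h(X_0)|^6\big)^{1/3},$$
which is integrable in $u$. The term is therefore at most $C/T$.

Finally, $f_R\to f$ in $L^1$ uniformly on compact sets. So $I_\Phi(f_R)\to I_\Phi(f)$ uniformly on each $\mathcal F$, and the bound on $\mathcal R_T$ follows. □

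**Proof of Theorem 2.3(1).** For $t\in[0,M]$, put $\omega_t(x)=(1+m^2(f_R(x)-t)^2)^{-1}$. Since $e^{-m}\le C\omega_t$, (4) and (5) give $|b_j|\le C(6m)^j\omega_t$ for $j\ge1$. By (2),
$$\operatorname{Var}\hat V(t)\le C\iint\omega_t(x)\omega_t(x')\exp\big(144\,\Gamma_R/\ln T\big).$$
By (3), $\iint e^{2a\Gamma_R}\le C$ for some constant $a>0$. Where $a\Gamma_R\le\ln T$, the exponential above is bounded. Elsewhere it is at most $e^{a\Gamma_R}\le e^{2a\Gamma_R}/T$. Therefore
$$\operatorname{Var}\hat V(t)\le C\Big(\int\omega_t\Big)^2+\frac CT,\qquad\text{while}\qquad\int_0^M\!\!\int\omega_t\,dx\,dt\le\frac\pi m.$$

Let $V(t)$ be the measure of $\{f_R>t\}$. For each $y$, the smoothed indicator differs from $\mathbf 1\{y>t\}$ by at most $C/m$ in $L^1(dt)$. Together with (5), this bounds the integrated bias by $C/m$. So $\mathbb E\int_0^M|\hat V-V|\,dt\le C/m$.

By Fubini's theorem, $\|\hat f^*-(f_R)^*\|_1\le\int_0^M|\hat V-V|\,dt$. We conclude because rearrangement is a contraction of $L^1$. □

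**Proof of Corollary 2.4.** Let $l$ be the least odd integer above $2\log_2N+4$. Cut $[T/2,T]$ into $2l$ equal intervals and keep those of even rank. On each of them compute $\hat I_{\Phi_k}+\int f_{T/2,k}$, where
$$\Phi_k(x,y)=|y-f_{T/2,k}(x)|-f_{T/2,k}(x).$$
Let $\hat L_k$ be the median of these $l$ values.

At a cost $Cl\beta(T/4l)\le C/\sqrt T$, the kept stretches and the first half of the path are independent. Condition on the first half. By (1), each value estimates $\|f_{T/2,k}-f_R\|_1$ with mean absolute error at most $\varepsilon=C\sqrt{l/T}$.

If a median errs by more than $t\varepsilon$, so do at least half of its values. For $t\ge8$, the probability that this occurs for some $k$ is at most $N2^lt^{-l/2}\le(8/t)^2$. Integrating in $t$ and replacing $f_R$ by $f$ gives the first claim. The second follows from $L_{\hat k}\le\min_kL_k+2\max_k|\hat L_k-L_k|$. □

**Proof of the upper bound in Theorem 2.5.** We have $\int|g_u(x,x')|dx'\le2M$. For $u\le1$, the averages of $|g_u|$ on products of cubes are thus at most $\min(Au^{-\gamma},2MK_R)$. Interpolating with $\|g_u\|_1\le2$ and integrating in $u$ gives
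$$\|\Gamma_R\|_\infty\le CK_R,\qquad\|\Gamma_R\|_j\le C(1+R)K_R^{(\sigma-1/j)_+},\qquad\|\Gamma\|_1\le C.\tag{6}$$

Put $a=\min(s,1)/(8d)$ and $q=\lceil1/(2a)\rceil$. We use $q+1$ stretches of length $T/(2q+2)$, separated by gaps of the same length, and treat them as independent. The final estimator is clipped to the range of $\Phi$.

On one stretch, compute a histogram $\tilde f$ with about $T^{1/8}$ dyadic cubes, clipped to $[1/M,M]$. By (6), Chebyshev's inequality at level $T^{-1/8}$ and a union bound, $\|\tilde f-f\|_\infty\le CT^{-a}$ outside an event of probability $C/\sqrt T$. Taylor's formula at $\tilde f(x)$ then gives
$$\Phi(f)=\sum_{p\le q}a_pf^p+O(T^{-1/2}),$$
where the $a_p$ are bounded functions computed from $\tilde f$. It remains to estimate $\int a_pf^p$ for $1\le p\le q$, given $\tilde f$.

Let $\Pi_R$ be the orthogonal projection onto piecewise polynomials of degree less than $\lceil s\rceil$ on $\mathcal D_R$. Its kernel is bounded by $CK_R$ and vanishes unless both points lie in the same cube. Put $\Delta_0=\Pi_0$ and $\Delta_R=\Pi_R-\Pi_{R-1}$, so that $\|\Delta_Rf\|_\infty\le C2^{-Rs}$.

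Let $\mu_1,\dots,\mu_q$ be the normalized occupation measures of the other stretches. Put $\rho=\min(r,1)$ and choose $\bar R$ with $2^{-s\bar R}\asymp T^{-\rho}$. We estimate $\int a_pf^p$ by
$$\sum_{R_1+\dots+R_p\le\bar R}\ \int a_p\prod_{i=1}^p\Delta_{R_i}\mu_i.$$
The sum has $O(\ln^pT)$ terms, and its bias is $O(T^{-\rho}\ln^pT)$. Write $\mu_i=f+\zeta_i$ and expand the products.

For fixed $i$, consider the terms whose only random factor is $\zeta_i$. Summing first over $R_i$ turns $\Delta_{R_i}$ into a projection. These terms therefore add up to $\zeta_i(h)$ with $\|h\|_\infty\le C$, and their variance is at most $C/T$.

Now consider a term with $j\ge2$ random factors. The covariance function of $\Delta_R\zeta_i$ is bounded by $C\Gamma_{(R-1)_+}/T$. By Hölder's inequality and (6), the second moment of the term is at most
$$C(\ln T)^j\,T^{-j+\rho(d/s)(\sigma-1/j)_+}\le C(\ln T)^j\,T^{-2\rho}.$$
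Here we used $\rho\le1$ when $j\sigma\le1$, and $\rho\le r$ otherwise. Summing the terms completes the proof. □

### 3.3. A family of processes

Interlacing binary digits identifies $E$ with $[0,1]$ as a measure space. Until the last proof, we may thus take $d=1$.

Let $f$ be a probability density on $[0,1]$ with $1/2\le f\le2$. For a binary word $w$, let $p_w$ be the probability under $f$ that the next digit is 0, given the prefix $w$. We speak of tossing *coin $w$*.

Fix an integer $J\ge0$ and $\lambda>0$. Take nested Poisson processes $\mathcal P_0\subset\mathcal P_1\subset\cdots$ on $\mathbb R$, of intensities $\lambda2^{(j-J)_+}$, built by adding independent Poisson processes. A *$j$-interval* is an interval between consecutive points of $\mathcal P_j$. On each $j$-interval the first $j$ digits of $X_t$ form a constant word $w$, and digit $j+1$ is given by one fresh toss of coin $w$. This defines inductively a stationary process $X(f,J,\lambda)$ with density $f$.

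All digits are redrawn at the points of $\mathcal P_0$, so $\beta(u)\le e^{-\lambda u}$. Let $i$ be the least index such that $\mathcal P_i$ meets $(0,u]$. Given $i=0$, the variables $X_0$ and $X_u$ are independent. Any other value of $i$ exceeds $J$ and has probability at most $\exp(-\lambda u2^{i-1-J})$. Given that value, the two variables share their first $i$ digits and are otherwise conditionally independent, so their joint density is at most $8\cdot2^i$. Summing over $i$,
$$\|g_u\|_\infty\le C\,2^Je^{-\lambda u/2}/(\lambda u).\tag{7}$$
The same bound holds for the density of $(X_0,X_u)$ on the event $\{i>0\}$.

In the critical case, (7) shows that $X(f,0,C_0)\in\mathcal C(\psi)$ for a large constant $C_0$. In the near-critical case, for $C_0$ large,
$$X\big(f,J,\,C_02^J/\ell(J)\big)\in\mathcal C(\psi)\quad\text{for all }J\ge1.\tag{8}$$
To see this, note that (7) becomes $(C/C_0)\ell(J)e^{-\lambda u/2}/u$. For $u\le2^{-J/3}$, we have $\ell(J)\le C\ell(\ln(e/u))$. For larger $u$, we have $\lambda u\ge c2^{J/3}$, because $\ell$ grows at most polynomially, and hence $\ell(J)e^{-\lambda u/4}\le C$. Since also $\lambda\ge cC_0$, both $\mathrm H_2$ and $\mathrm H_3$ follow.

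**Lemma 3.1.** *Let $D\ge1$. Suppose that $|2p_w-1|\le1/D$ for $J\le|w|<J+D$, and that all other coins are fair. Put $n_0=\lceil2\lambda T\rceil$ and $N=\lceil36\cdot2^{-J}n_0\rceil$. Outside an event of probability at most*
$$e^{-c\lambda T}+2^{J+D}e^{-cN/D},$$
*the path on $[0,T]$ is a fixed function of $N$ independent tosses of each coin with $J\le|w|<J+D$, and of independent variables whose law does not depend on $f$. Here $c>0$ is absolute.*

**Proof.** By lack of memory, we may treat 0 as a point of every $\mathcal P_j$. The first $n_0$ 0-intervals cover $[0,T]$, except with probability $e^{-c\lambda T}$. Let $N_w$ be the number of tosses of coin $w$ used in them. For $|w|=J$, it is binomial with parameters $n_0$ and $2^{-J}$.

For $j\ge J$, the process $\mathcal P_j$ is an independent thinning of $\mathcal P_{j+1}$ with probability $1/2$. The $j$-intervals thus split into independent geometric numbers, of mean 2, of $(j+1)$-intervals, independently from level to level. Consequently, for a child $w'$ of $w$, the count $N_{w'}$ is a sum of $N_w$ independent copies of a variable $Y$. This variable is a geometric variable of mean 2 times an independent Bernoulli variable of mean $p_w$ or $1-p_w$.

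For a small absolute $c_1$ and $0\le t\le9c_1/D$,
$$\ln\mathbb Ee^{tY}\le(1+1/D)(t+Ct^2)\le e^{2/D}t.$$
Start from $t_0=c_1/D$ and iterate at most $D$ times, back to level $J$. The parameter stays below $9t_0$, so $\mathbb Ee^{t_0N_w}\le\exp(18t_02^{-J}n_0)$. Hence $\mathbb P(N_w>N)\le e^{-t_0N/2}$, and a union bound concludes. □

### 3.4. Lower bounds

All priors below have finite support, which is compact. We use Le Cam's bound: if the values of a functional under two priors lie on opposite sides of a gap of length $\Delta$, and the mixture laws are at total variation distance $\eta$, then the minimax risk is at least $\Delta(1-\eta)/2$.

**Proof of Theorem 2.2.** Use the processes (8), with $D=J=\lfloor c_2m_T\rfloor$ and $c_2\le1$ small. The number $N$ of Lemma 3.1 satisfies $m_T^2\le N\le Cm_T^2$. The exceptional probability is at most $e^{-c\lambda T}+4^Je^{-cJ/c_2^2}=o(1)$. Put $\delta=1/(8\sqrt N)\le1/(8J)$.

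*The priors.* Attach a bit $z_w$ to each word with $J\le|w|<2J$, and set $p_w=(1+\delta z_w)/2$. The other coins are fair. A *branch* consists of the prefixes of lengths $J,\dots,2J-1$ of a word of length $2J$. For $\theta\in\{0,1\}$, let $\mathcal Z_\theta$ be the set of configurations whose sum along every branch is $\theta$ modulo 2. It is nonempty, since one may put $\theta$ at level $J$ and 0 elsewhere. We take the uniform priors on $\mathcal Z_0$ and $\mathcal Z_1$.

*The gap.* The value $f(x)$ is the product of the factors $(1\pm\delta)^{z_w}$ along the branch of $x$. So $1/2\le f\le2$, and $\ln f(x)$ lies within $J\delta^2\le\delta/8$ of $\delta(\theta+2\mathbb Z)$. Up to an additive constant, the function
$$\Phi(y)=\tfrac12\operatorname{dist}\big(\ln\max(y,\tfrac12),\,2\delta\mathbb Z\big)$$
belongs to $\mathcal L$. It separates the two priors by a gap of at least $3\delta/8$.

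*The distance.* Let $Q_0,Q_1$ be the laws of $N$ tosses of a coin with bit 0 or 1. By Pinsker's inequality, their distance $\eta$ is at most $\delta\sqrt N=1/8$. Write $Q_z=(1-\eta)Q+\eta Q'_z$. The tosses can then be simulated from an experiment that reveals each bit independently with probability $\eta$ and hides it otherwise.

The probability that some branch is entirely revealed is at most $4^J\eta^J\le2^{-J}$. If none is, consider the set formed by the first hidden word of each branch. It meets every branch exactly once. Flipping its bits is a bijection from $\mathcal Z_0$ to $\mathcal Z_1$ that preserves all revealed bits. Given such a hidden set, the revealed bits therefore have the same law under both priors.

By Lemma 3.1, the two mixture laws of the path are at distance $o(1)$. The risk is thus at least $c\delta\ge c/m_T$. The last assertion follows from Theorem 2.1 and $\sqrt T/m_T=\sqrt{\ell(m_T)}$. □

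**Proof of Theorem 2.3(2).** Use $X(f,0,C_0)$ with $D=\lfloor\frac14\log_2T\rfloor$. In Lemma 3.1, $N\asymp T$ and the exceptional probability is $o(1/T)$. Estimators may be taken with values in $[0,M]$, so it suffices to work with the tosses.

Let $f^0$ be the average of $1+(\frac12-x)/D$ on the dyadic intervals of level $D$. Its coins satisfy $|2p_w^0-1|\le1/(2D)$. For $|w|<D$, put $p_w=p^0_w+\varepsilon\xi_w$, with independent uniform signs $\xi_w$ and $\varepsilon=1/(6\sqrt N)$. The lemma applies for large $T$.

The resulting density is $f_\xi=f^0(1+O(D\varepsilon))$. The steps of $f^0$ have height $2^{-D}/D$, which is much larger than $D\varepsilon$. Hence $f_\xi$ is decreasing and $f_\xi^*=f_\xi$.

Draw $\xi'$ from the posterior law, independently of $\xi$ given the tosses. The pairs $(\xi_w,\xi'_w)$ are independent, and each is exchangeable. The two possible laws of the tosses of a coin are at distance at most $1/2$, so $\mathbb P(\xi_w\ne\xi'_w)\ge1/4$.

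Thus $\ln f_\xi(x)-\ln f_{\xi'}(x)$ is a sum of $D$ independent symmetric variables $Y_j$, with $\mathbb E|Y_j|\ge\varepsilon/2$. By the inequalities of Khintchine and Cauchy–Schwarz,
$$\mathbb E\Big|\sum Y_j\Big|\ge c\,\mathbb E\Big(\sum Y_j^2\Big)^{1/2}\ge\frac c{\sqrt D}\sum\mathbb E|Y_j|\ge c\,\varepsilon\sqrt D.$$
Any estimator $\hat f$ therefore satisfies
$$2\,\mathbb E\|\hat f-f_\xi\|_1\ge\mathbb E\|f_\xi-f_{\xi'}\|_1\ge c(\ln T/T)^{1/2}.\qquad\square$$

**Proof of Theorem 2.3(3).** Fix $T$ and use $X(f,0,C_0)$. All coins are fair, except at one level $D$, where the $p_w$ are independent and uniform on $\{1/4,3/4\}$.

Choose $n_0$ so that the first $n_0$ 0-intervals cover $[0,T]$ with probability at least $3/4$. For $|w|=D$, the count $N_w$ from the proof of Lemma 3.1 is generation $D$ of a critical nondegenerate Galton–Watson process with $n_0$ ancestors. Such a process dies out, so $\mathbb P(N_w>0)\le1/4$ for $D$ large.

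With probability at least $1/2$, coin $w$ is then never used on $[0,T]$, and the path is the same for both values of $p_w$. The two corresponding densities differ by 1 on the interval of $w$. The Bayes risk on that interval is thus at least $2^{-D}/4$, and we sum over $w$. □

**Proof of the lower bound in Theorem 2.5.** We return to $E=[0,1]^d$, and let $j\ge2$ attain the minimum defining $r$.

*The priors.* Take distinct reals $v_1,\dots,v_j$ with sum zero. For a small $t\neq0$, let $v'_1,\dots,v'_j$ be the real roots of $\prod_i(y-v_i)=t$. Symmetric polynomials of degree less than $j$ agree at $v$ and $v'$, but the $j$-th power sums differ.

Let $\chi_1,\dots,\chi_j$ be translates of a smooth nonzero bump $0\le\chi\le1$, with disjoint supports inside the open unit cube. Put $K=K_R$ and $\varepsilon=cK^{-s/d}$. On each cube of $\mathcal D_R$, in rescaled coordinates, set
$$f=1+\varepsilon\sum_iv_{\pi(i)}\chi_i=\sum_i\frac{1+\varepsilon v_{\pi(i)}}j\,h_i,\qquad h_i=1+j\chi_i-\sum_{k}\chi_k.$$
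Here $\pi$ is a uniform permutation, drawn independently for each cube. The second prior uses $v'$. For small $c$, these densities satisfy the constraints of the theorem. The functional is constant under each prior. By Taylor's formula and $\Phi^{(j)}(1)\ne0$, its two values differ by at least $c\varepsilon^j$.

*The processes.* Each $h_i$ is a probability density bounded by $j$. Let $W=X(1,0,\lambda)$ be the process of Section 3.3 on $[0,1]$. On each of its 0-intervals, draw a uniform cube $Q$, and then a label $i$ with probability $(1+\varepsilon v_{\pi(i)})/j$. On that interval set $X_t=F_{Q,i}(W_t)$, where $F_{Q,i}$ is a fixed map sending the uniform law to $h_i$ rescaled to $Q$.

This process is stationary with density $f$, and $\beta(u)\le e^{-\lambda u}$. By the sentence following (7), $\|g_u\|_\infty\le CKe^{-\lambda u/2}/(\lambda u)$. It belongs to $\mathcal C(\psi)$ if $\lambda=C_0K^{1/\gamma}$ with $C_0$ large. With probability tending to one, its path is determined by $W$ and by $n_0=\lceil2\lambda T\rceil$ draws of $(Q,i)$.

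*The distance.* Condition on the cubes drawn, and consider a cube drawn $N$ times. With respect to uniform labels, the first mixture has likelihood
$$L=\mathbb E_\pi\prod_{k\le N}(1+\varepsilon v_{\pi(i_k)}).$$
Define $L'$ in the same way from $v'$. By Jensen's inequality, $L\ge e^{-C\varepsilon^2N}$. Expand $L-L'$ over the subsets of $\{1,\dots,N\}$. The terms are orthogonal under uniform labels, and those with fewer than $j$ indices vanish. The $\chi^2$-divergence in this cube is thus at most
$$e^{C\varepsilon^2N}\sum_{k\ge j}\binom Nk(C\varepsilon^2)^k\le C\varepsilon^{2j}\binom Nje^{C\varepsilon^2N}.$$
Now $N$ is binomial with parameters $n_0$ and $1/K$. Summing over the cubes, the Kullback–Leibler divergence between the mixtures is at most $CK(n_0\varepsilon^2/K)^j$, provided $n_0\varepsilon^2\le K$.

We have $n_0\varepsilon^2/K\asymp TK^{-\sigma-2s/d}$. Take $R$ minimal with $K\ge C_2T^{jd/(2js+(j\sigma-1)d)}$, where $C_2$ is large. Then the proviso holds and the divergence is at most $1/2$. By the bounds of Pinsker and Le Cam, $\mathcal R_T^s\ge c\varepsilon^j\ge cT^{-r}$.

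Finally, take $R=0$ and a fixed permutation. Since $\Phi''(1)\ne0$, the functional has a nonzero derivative in $\varepsilon$ at some small $\varepsilon_0$. For the values $\varepsilon_0$ and $\varepsilon_0+c/\sqrt T$, the laws of the $O(T)$ labels have divergence at most $1/2$. Hence $\mathcal R_T^s\ge c/\sqrt T$. The statement about $s^*$ follows by comparing $r$ with $1/2$. □
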